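\documentclass[10pt,twoside,twocolumn]{IEEEtran}
\usepackage{times,amssymb,amsmath,cite,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\FS}{{\mathfrak S_n}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\sC}{{\mathscr C}}
\newcommand{\bfp}{{\boldsymbol p}}
\newcommand{\bfr}{{\boldsymbol r}}
\newcommand{\bfc}{{\boldsymbol c}}
\newcommand{\bfs}{{\boldsymbol s}}
\newcommand{\bfu}{{\boldsymbol u}}
\newcommand{\integers}{{\mathbb Z}}
\newcommand{\field}{{\mathbb F}}

\begin{document}

\title{The Capacity of Rank Permutation Codes via Division with Remainder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Barg and Mazumdar proved that the largest codes in permutations of $n$
elements with Kendall tau distance $d$ have asymptotic rate $1$ if
$d=O(n)$, rate $1-\epsilon$ if $d=\Theta(n^{1+\epsilon})$ with
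$0<\epsilon<1$, and rate $0$ if $d=\Theta(n^2)$. We give a short proof
of this theorem directly from the definition of the distance. The
position of every symbol is divided by $k=\lceil 2d/n\rceil$. Fixing the
quotients gives the upper bound, and fixing the remainders gives the
lower bound. The argument treats the three cases together, and it uses
neither inversions nor the sphere packing bound.
\end{abstract}

{\bfseries\itshape Index terms}---{\small\bf Capacity, Kendall tau
distance, pigeonhole principle, rank modulation, rank permutation codes.}

\section{Introduction}
Error-correcting codes in the symmetric group $\FS$ have been studied
under several metrics, among them the Hamming distance \cite{BCD} and the
Chebyshev distance \cite{KLTT,TS}. For each of them, the first question
is how the size of the best code depends on its minimum distance.

This paper concerns that question for the Kendall metric. We view a
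permutation $\sigma$ of $[n]=\{1,\dots,n\}$ as the list of symbols
$(\sigma(1),\dots,\sigma(n))$, and call the exchange of two neighbors in
the list a {\em swap}. The {\em Kendall tau distance}
$d_\tau(\sigma,\pi)$ is the length of a shortest sequence of swaps that
leads from $\sigma$ to $\pi$. Codes for this distance, known as rank
permutation codes, go back to Chadwick and Kurz \cite{CK}. They returned
to attention when Jiang et al.\ \cite{JSB} proposed them for flash
memories in which data is stored as the ranking of the cell charges.

The growth rate of optimal codes was found by Barg and Mazumdar
\cite{BM}; their result is Theorem~\ref{thm:main} below. For $d=O(n)$ and
$d=\Theta(n^2)$ their proof relies on the asymptotic enumeration of
permutations by inversions \cite{Mar,LP}. In the intermediate range it
uses the Diaconis--Graham inequalities \cite{DG} and an
inclusion--exclusion estimate for $\ell_1$ balls in $[n]^n$. The simplest
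earlier proof known to us is obtained by inserting the volume estimates
of Farnoud et al.\ \cite[Eqs.~(6), (7)]{FSB}, which come from inversion
vectors, into the Gilbert and sphere packing bounds. Mao et al.\
\cite{MWR} bound packing numbers of the Kendall space by a volume
argument of the same kind. As for constructions, Mazumdar et al.\
\cite{MBZ} reach the optimal rate starting from codes in the Hamming
space, and Zhou et al.\ \cite{ZSJB} reach it with systematic codes.

\vspace*{1mm}{\em Our results.} We give a simpler proof of the
Barg--Mazumdar theorem in all three of its cases. Write a permutation in
rows of length $k$. If every symbol stays in its row, the permutation
changes by at most $n(k-1)/2$ swaps. If every symbol stays in its column,
then every displacement is a multiple of $k$. With $k=\lceil 2d/n\rceil$,
these two observations show in a few lines that the largest code with
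distance $d$ has between $n!/(6k)^n$ and $\lceil n/k\rceil^n$ elements,
for all $n,d\ge1$. The theorem follows on taking logarithms.

Both partitions of $\FS$, by rows and by columns, have appeared before.
Permutations that preserve consecutive blocks are used as anticodes for
the Chebyshev distance by Tamo and Schwartz \cite{TS}, and sorting within
blocks gives the covering codes of Wang et al.\ \cite{WMW} and of
\cite{FSB}. Our upper bound is the same idea applied to packings.
Permutations that preserve residues modulo $k$ form the Chebyshev codes
of Kl{\o}ve et al.\ \cite{KLTT} and of \cite{TS}. Passing to the $\ell_1$
distance and selecting codewords greedily is the approach of \cite{BM}.
Our contribution is to notice that the two partitions, taken with the
same $k$, give matching rates in the Kendall metric, so that the analysis
of ball volumes as a function of the radius can be dropped.

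The two observations are proved in Section~\ref{sec:rows}, and the
theorem is deduced from them in Section~\ref{sec:bounds}.
Section~\ref{sec:alg}, which the proof does not need, replaces the greedy
selection with parity checks. The separate result of \cite{BM} on
correcting a fixed number of errors is not considered here.

\section{Rows and columns of a permutation}\label{sec:rows}
Number the positions in the list from $0$ to $n-1$, and let
$\bfp_\sigma(a)=\sigma^{-1}(a)-1$ be the position of the symbol
$a\in[n]$. Given an integer $k\ge1$, divide every position by $k$:
\begin{equation}\label{eq:div}
  \bfp_\sigma=k\,\bfr_\sigma+\bfc_\sigma,
\end{equation}
where
\[
 \bfr_\sigma\in\{0,\dots,\lceil n/k\rceil-1\}^n,\quad
 \bfc_\sigma\in\{0,\dots,k-1\}^n .
\]
When the list is written in rows of length $k$, the last one possibly
shorter, the symbol $a$ lies in row $\bfr_\sigma(a)$ and column
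$\bfc_\sigma(a)$. We therefore call $\bfr_\sigma$ the {\em row vector}
and $\bfc_\sigma$ the {\em column vector} of $\sigma$. For example,
$\sigma=(4,1,6,2,5,3)$ and $k=2$ give
\[
 \begin{matrix}4&1\\6&2\\5&3\end{matrix}
 \qquad\quad
 \begin{aligned}
  \bfr_\sigma&=(0,1,2,0,2,1),\\
  \bfc_\sigma&=(1,1,1,0,0,0).
 \end{aligned}
\]
For $\bfu\in\integers^n$ put $\|\bfu\|=\sum_a|\bfu(a)|$.

\begin{lemma}\label{lem:rc}
Let $\sigma,\pi\in\FS$ and $k\ge 1$.

(i) If $\bfr_\sigma=\bfr_\pi$, then $d_\tau(\sigma,\pi)\le n(k-1)/2$.

(ii) If $\bfc_\sigma=\bfc_\pi$, then
$d_\tau(\sigma,\pi)\ge k\|\bfr_\sigma-\bfr_\pi\|/2$.
\end{lemma}
\begin{IEEEproof}
(i) Each row holds the same symbols in $\sigma$ as in $\pi$. A row of
length $m\le k$ can be put in any prescribed order by moving the desired
first symbol to the front, then the second one next to it, and so on.
This takes at most $(m-1)+\dots+1\le m(k-1)/2$ swaps, and the lengths of
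the rows add up to $n$.

(ii) A swap moves two symbols by one position each, so
$\|\bfp_\sigma-\bfp_\pi\|\le2d_\tau(\sigma,\pi)$. By (\ref{eq:div}), the
left-hand side equals $k\|\bfr_\sigma-\bfr_\pi\|$.
\end{IEEEproof}

The inequality just derived in part (ii) is the easy half of the
Diaconis--Graham comparison \cite{DG}. We will not need the other half.

\section{Bounds on the size of codes}\label{sec:bounds}
A {\em code with distance $d$} is a subset of $\FS$ whose distinct
elements satisfy $d_\tau(\sigma,\pi)\ge d$. Write $A(n,d)$ for the
largest size of such a code.\footnote{Some authors exchange consecutive
values instead of neighboring entries. The map
$\sigma\mapsto\sigma^{-1}$ is an isometry between the two conventions, so
$A(n,d)$ is the same for both.} The {\em rate} of a code $\cC$ is
$\ln|\cC|/\ln n!$, and the {\em capacity} for a sequence of positive
integers $d=d(n)$ is
\[
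  \sC(d)=\lim_{n\to\infty}\frac{\ln A(n,d)}{\ln n!}.
\]
Our goal is the following statement.

\begin{theorem}[Barg and Mazumdar \cite{BM}]\label{thm:main}
In each of the cases below the limit exists, and
\[
 \sC(d)=\begin{cases}
   1&\text{if }d=O(n),\\
   1-\epsilon&\text{if }d=\Theta(n^{1+\epsilon}),\ 0<\epsilon<1,\\
   0&\text{if }d=\Theta(n^2).
 \end{cases}
\]
\end{theorem}

\vspace*{1mm}
We prove a bound for finite $n$ in Section~\ref{sec:finite} and pass to
the limit in Section~\ref{sec:limit}.

\subsection{Bounds from rows and columns}\label{sec:finite}
\begin{theorem}\label{thm:finite}
Let $n,d\ge1$ be integers and let $k=\lceil 2d/n\rceil$. Then
\begin{equation}\label{eq:finite}
  \frac{n!}{(6k)^n}\le A(n,d)\le\Big\lceil\frac nk\Big\rceil^n .
\end{equation}
\end{theorem}
\begin{IEEEproof}
The choice of $k$ means that
\[
  n(k-1)/2<d\le nk/2 .
\]
By Lemma~\ref{lem:rc}(i), distinct elements of a code with distance $d$
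have distinct row vectors. This is the upper bound.

For the lower bound, note that some column vector is shared by a set
$\cF$ of at least $n!/k^n$ permutations. Let $\cC$ be a largest code with
distance $d$ contained in $\cF$. For every $\pi\in\cF$ there is a
$\sigma\in\cC$ with $d_\tau(\sigma,\pi)<d$, since otherwise $\pi$ could
be added to $\cC$. By Lemma~\ref{lem:rc}(ii), the vector
$\bfu=\bfr_\pi-\bfr_\sigma$ satisfies $\|\bfu\|<2d/k\le n$. The number of
integer vectors with $\|\bfu\|\le n$ is at most
\begin{equation}\label{eq:six}
  \sum_{\bfu\in\integers^n}2^{\,n-\|\bfu\|}
  =2^n\Big(\sum_{j\in\integers}2^{-|j|}\Big)^n=6^n .
\end{equation}
The pair $(\sigma,\bfu)$ determines $\pi$, because
$\bfp_\pi=\bfp_\sigma+k\bfu$. Hence $6^n|\cC|\ge|\cF|\ge n!/k^n$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:limit}
Let $k=\lceil2d/n\rceil$, and suppose first that $k\le n$. Then
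$\lceil n/k\rceil\le2n/k$. Since $n!\ge(n/e)^n$, (\ref{eq:finite}) gives
\[
  \frac1{6e}\cdot\frac nk\le A(n,d)^{1/n}\le2\cdot\frac nk .
\]
Taking logarithms and dividing by $\ln n!=n\ln n+O(n)$, we get
\begin{equation}\label{eq:rate}
  \frac{\ln A(n,d)}{\ln n!}
   =1-\frac{\ln k}{\ln n}+O\Big(\frac1{\ln n}\Big)
\end{equation}
with an absolute implied constant. In the three cases of the theorem, $k$
is $O(1)$, $\Theta(n^\epsilon)$ and $\Theta(n)$, so $\ln k/\ln n$ tends
to $0$, $\epsilon$ and $1$, respectively.

For large $n$, the remaining possibility $k>n$ arises only in the third
case. Then $A(n,d)=1$ by (\ref{eq:finite}), and the rate is exactly $0$.
This proves the theorem.\hfill$\blacksquare$

\vspace*{1mm}
{\em Remark.} Only the limit of $\ln k/\ln n$ matters above. Thus
$\sC(d)=1-\epsilon$ whenever $d=n^{1+\epsilon+o(1)}$ with
$0\le\epsilon\le1$. This includes the extension to slowly growing factors
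pointed out in \cite{BM}. The proof also gives the $O(1/\ln n)$ error
terms stated for the two extreme cases in \cite[Thm.~1]{MBZ}.

\subsection{Comparison with the volume argument}
The proof based on \cite{FSB} has the following steps. One checks that
the size of a Kendall ball $B_t$ of radius $t$ does not depend on its
center, and that the distance to the identity is the number of
inversions. One then sets up the bijection between permutations and
inversion vectors, and places the image of the ball between a box and a
simplex. For $1\le t<\frac12\binom n2$ this gives
\[
  m!\,m^{n-m}\le|B_t|\le\binom{n+t-1}{t},\quad m=\lfloor1+t/n\rfloor .
\]
Finally, both sides are estimated asymptotically and substituted in the
sphere packing and Gilbert bounds, at two different radii.

Of these steps we keep only Gilbert's selection rule and the estimate of
$n!$. The upper bound becomes the statement that
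$\sigma\mapsto\bfr_\sigma$ is injective on a code. In the lower bound,
fixing the columns scales every distance $d$ down to the single count
(\ref{eq:six}), which does not involve $d$. The gain is in simplicity
only: the volume argument also yields (\ref{eq:rate}), and it gives a
better constant than $6$ in the lower bound.

\section{Attaining the capacity with parity checks}\label{sec:alg}
Lemma~\ref{lem:rc}(ii) shows that, once the columns are fixed, the
Kendall distance is at least $k/2$ times the Hamming distance. One can
therefore replace both the greedy selection and the count (\ref{eq:six})
with the parity checks of a Reed--Solomon code. Amplifying Hamming
distance by spacing out the allowed values is an idea of \cite{MBZ},
where it is applied to inversion vectors.

Let $q\ge n$ be a prime power, and let $\alpha_0,\dots,\alpha_{n-1}$ be
distinct elements of $\field_q$. For an integer $h\ge1$, define the
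{\em syndrome} $\bfs_\sigma\in\field_q^h$ by
\[
  \bfs_\sigma(j)=\sum_{a=1}^n\alpha_{\bfp_\sigma(a)}\,\alpha_{a-1}^{\,j},
  \qquad 0\le j<h,
\]
with the convention $0^0=1$.

\begin{theorem}\label{thm:rs}
Let $k,h\ge1$ be integers and let $q\ge n$ be a prime power. Distinct
permutations in $\FS$ with the same column vector and the same syndrome
are at Kendall distance greater than $kh/2$. Consequently,
\[
  A(n,d)\ge\frac{n!}{k^nq^h}\qquad\text{for }1\le d\le kh/2 .
\]
\end{theorem}
\begin{IEEEproof}
Let $\sigma\ne\pi$ be two such permutations, and put
$y_a=\alpha_{\bfp_\sigma(a)}-\alpha_{\bfp_\pi(a)}$. Then
$\sum_ay_a\alpha_{a-1}^{\,j}=0$ for $0\le j<h$. Let $w\ge1$ be the number
of nonzero $y_a$. If $w\le h$, the first $w$ equations form a nonsingular
Vandermonde system with a nonzero solution, which is impossible. So more
than $h$ symbols change position. They keep their columns, so they change
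rows, and $\|\bfr_\sigma-\bfr_\pi\|>h$. Lemma~\ref{lem:rc}(ii) now gives
the first claim. The second follows because the pair
$(\bfc_\sigma,\bfs_\sigma)$ takes at most $k^nq^h$ values.
\end{IEEEproof}

For $n\ge2$, let $q$ be the power of $2$ with $n\le q<2n$, and take
$h=\lceil n/\ln n\rceil$ and $k=\lceil2d/h\rceil$. Then $q^h=e^{O(n)}$
and $k\le\lceil2d/n\rceil\lceil\ln n\rceil$, so Theorem~\ref{thm:rs}
provides a code with distance $d$ and rate at least
\[
  1-\frac{\ln\lceil2d/n\rceil}{\ln n}-o(1).
\]
These codes attain the capacity in every case of Theorem~\ref{thm:main}.
The column vector and the syndrome that define them are chosen by the
pigeonhole principle, so the construction is not fully explicit.

\end{document}
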